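# How Sparse Is Sparse Deep Learning? Exact Posterior Size and Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polson and Ročková (2018) showed that Spike-and-Slab Deep Learning (SS-DL) does not overfit. For $\alpha$-smooth regression in $p$ dimensions, its posterior uses $O(k_n\log^{2\delta}n)$ links, where $k_n=n^{p/(2\alpha+p)}$ and $\delta>1$. We determine how far this can be improved. For their prior and almost every function in a Hölder ball, the number of links is of exact order $k_n/\log^2n$ and the error is of exact order $n^{-\alpha/(2\alpha+p)}$. The posterior thus fits $k_n$ degrees of freedom with $o(k_n)$ parameters. It does so by concentrating on sharp minima, of radius $\exp\{-\Theta(\log^2n)\}$, although the model contains equally accurate networks that tolerate polynomially small perturbations. The order of the selected size is the same for every penalty per link between a constant and $\log^2n$, and heavier penalties lose the minimax rate. The main step is to show that the network prior can imitate the distribution of the truth at a very small cost.

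*Keywords:* Bit Extraction, Deep Learning, Flat Minima, Lower Bounds, Non-parametric Bayes, Spike-and-Slab

## 1 Introduction

A Bayesian neural network with a prior on its architecture estimates a function and, at the same time, chooses a network to represent it. The quality of the estimate is by now well understood. Much less is known about the choice. In this paper we determine the size and the stability of the networks chosen by a standard sparsity prior.

Polson and Ročková (2018) proved that SS-DL contracts at the rate $n^{-\alpha/(2\alpha+p)}\log^\delta n$. Their Corollary 5.1 bounds the posterior number of links by a multiple of $k_n\log^{2\delta}n$. Since $k_n$ is the effective dimension of the problem, one might expect it to be the right answer. For almost every truth, we show instead that (a) the posterior uses of order $k_n/\log^2n$ links, with matching upper and lower bounds, (b) its draws attain the minimax rate, but lose it when the weights are rounded to $o(\log^2n)$ bits, and (c) the sparsity penalty has no effect on these orders until it exceeds $\log^2n$ per link. For networks of depth $L$, the factor $\log^2n$ becomes $L\log n$.

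Contraction up to logarithms has since been extended to other priors and function classes by Kong and Kim (2024), Castillo and Egels (2025) and Lee et al. (2025). The closest work is Ohn (2026). He studies fully connected networks under a path-norm constraint, which limits their sensitivity to the weights. For typical Hölder truths he obtains the minimax rate and shows that the posterior selects about the oracle size $k_n/\log n$. Our lower bounds use the same comparison of entropy with small-ball probabilities, an idea also found in Grohs et al. (2023). The new part here is the upper bound on the size for the original prior. That prior charges a constant for a link that can hold $\log^2n$ bits, and the usual prior-mass argument stops at $k_n$.

Storing many bits in one weight is the bit-extraction technique of Bartlett et al. (1998, 2019). Yarotsky (2018) used it to beat the approximation rates available to continuous parametrizations. Ou and Bölcskei (2024) and Nagler (2026) obtained optimal versions with bounded weights, and with them least-squares rates free of logarithms. These results show that such networks exist. We show that an ordinary posterior, which is free to choose stable networks, prefers networks that depend on this much precision.

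This preference runs against a familiar intuition. Flat minima occupy more volume than sharp ones, so Bayesian and description-length reasoning is expected to favor them (Hinton and van Camp, 1993; Hochreiter and Schmidhuber, 1997). Dinh et al. (2017) observed that rescaling can make a flat network sharp. The sharpness found here cannot be removed by rescaling, because no coarsely specified network of the selected size fits as well.

Our approach compares the marginal likelihood of SS-DL with that of a statistician who knows the distribution of the truth. We show that the network prior can simulate this distribution, in the spirit of Solomonoff (1964), using the digits of its own random weights as the source of randomness. Soft covering (Wyner, 1975; Han and Verdú, 1993) reduces the number of random bits needed to $O(k_n)$.

Section 2 sets up the regression problem. Sections 3 and 4 describe the networks and the prior. Section 5 states the results, Section 6 discusses them, and Section 7 contains the proofs.

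### 1.1 Notation

We write $\mathcal E(\varepsilon;\mathcal F)$ for the $\varepsilon$-covering number of $\mathcal F$ in the supremum norm. The constants $c,C>0$ do not depend on $n$ or $f_0$ and may change from line to line. Inequalities are asserted for large $n$. For networks with $L$ hidden layers, put
$$
\varepsilon_n=n^{-\alpha/(2\alpha+p)},\qquad k_n=n\varepsilon_n^2=\varepsilon_n^{-p/\alpha},\qquad \kappa_n=L\log n,\qquad S_n=k_n/\kappa_n .
$$

## 2 Typical Smooth Functions: A Statistical Framework

Fix $p\ge1$ and $\alpha>0$. We observe
$$
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n,\tag{1}
$$
at fixed points $x_i\in[0,1]^p$. Let $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$, and let $\phi_f$ be the density of $Y=(Y_1,\dots,Y_n)$ when the truth is $f$. We assume that
$$
c\,n\,\mathrm{vol}(I)\le\#\{i:x_i\in I\}\le C\,n\,\mathrm{vol}(I)\tag{2}
$$
for every dyadic cube $I\subset[0,1]^p$ of volume at least $n^{-p/(\alpha+p)}$. Regular grids satisfy (2). So does almost every i.i.d. sequence from a density bounded away from zero and infinity.

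Fix an odd integer $d>\alpha$ and put $P=2(d+1)$. Let $\psi$ be the tensor product of centered cardinal B-splines of degree $d$. It is even in each coordinate, positive on $(-P/4,P/4)^p$ and zero elsewhere, and its integer translates sum to one. With $\psi_{jz}(x)=\psi(2^jx-z)$ and $R>0$, define
$$
f_u=R\sum_{j\ge0}2^{-j\alpha}\sum_{z\in\mathbb Z^p}u_{jz}\psi_{jz},\qquad \mathcal H=\{f_u:\ |u_{jz}|\le1\text{ for all }j,z\}.\tag{3}
$$
For non-integer $\alpha$, the set $\mathcal H$ contains an $\alpha$-Hölder ball and is contained in another. For integer $\alpha$, the same holds with Hölder–Zygmund balls (DeVore and Popov, 1988). Our proofs use only (3).

Let $Q$ be the law of $f_u$ when the $u_{jz}$ are independent and uniform on $[-1,1]$. Measures of this kind are a standard way to describe typical smooth functions (Hoffmann and Nickl, 2011). "Almost every $f_0$" refers to $Q$. The function $f_0$ stays fixed as $n$ grows, and the prior does not involve $Q$. A property holds *with posterior probability tending to one* if the posterior probability of its failure has expectation tending to zero under (1).

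### 2.1 Motivating Example

Suppose that a vector of $k$ signs is observed with noise, and consider two models. The first has $k$ uniform parameters and uses the leading binary digit of each. The second has $k/\kappa$ uniform parameters and uses the first $\kappa$ digits of each. The first model tolerates large perturbations, while the second needs precision $2^{-\kappa}$.

Both models give probability $2^{-k}$ to every sign vector, so their marginal likelihoods are identical. A penalty $e^{-\lambda}$ per parameter therefore gives posterior odds $e^{\lambda(k-k/\kappa)}$ in favor of the fragile model, whatever the data. We will show that SS-DL contains a version of the second model, and that its decoder and wiring are too cheap to reverse the comparison.

## 3 Deep ReLU Networks

Let $\sigma(y)=\max(y,0)$ act coordinatewise. A network with $L$ hidden layers computes
$$
f_B(x)=W_{L+1}x^{(L)},\qquad x^{(l)}=\sigma(W_lx^{(l-1)}-\mathbf b_l),\qquad x^{(0)}=x .
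$$
As in Polson and Ročková (2018), each hidden layer has $12pN$ neurons. The vector $B$ collects the $T\asymp LN^2$ weights and shifts. A *pattern* specifies which coordinates of $B$ are active, and the others are zero. Active coordinates are called *links*.

Let $\mathcal F_s$ be the set of functions computed by networks of depth $L$ and any width that have at most $s$ links, all with values in $[-n,n]$. The following is a variant of the covering bound of Schmidt-Hieber (2020).

**Lemma 3.1.** *Let $1\le s,L\le n$. If $B,B'\in[-n,n]^T$ share a pattern with at most $s$ links, then*
$$
\|f_B-f_{B'}\|_\infty\le e^{5\kappa_n}\|B-B'\|_\infty .
$$
*Up to deleting unused neurons and relabeling the others, there are at most $n^{4s}$ such patterns. Consequently $\log\mathcal E(1/n;\mathcal F_s)\le Cs\kappa_n$.*

*Proof.* Section 7.1.

## 4 Spike-and-Slab Regularization

The prior $\Pi$ draws the width multiplier and the number of links from
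$$
\pi(N)=\frac{\lambda^N}{(e^\lambda-1)N!}\quad(N\ge1),\qquad \pi(s\mid N)\propto e^{-\lambda_ss}\quad(0\le s\le T),
$$
where $\lambda>0$ is fixed. It then picks one of the $\binom Ts$ patterns uniformly and draws the links independently from a fixed slab density. We assume that the slab is bounded below on $[-1,1]$ and that $\mathbb Ee^{c|\beta|}<\infty$ for a slab variable $\beta$ and some $c>0$. Uniform, Gaussian and Laplace slabs qualify.

The depth and the penalty may depend on $n$. We assume throughout that
$$
L_0\le L\le n^\eta,\qquad \underline\lambda\le\lambda_s\le n^\eta,\tag{4}
$$
where $\underline\lambda>0$ is arbitrary and the constants $L_0,\eta>0$ are chosen in Sections 7.3 and 7.4. The *original prior* has the uniform slab on $[-1,1]$, a constant $\lambda_s$, and depth
$$
L^\star=8+(\lfloor\log_2n\rfloor+5)(1+\lceil\log_2p\rceil).
$$
It satisfies (4) for every $\alpha$ once $n$ is large, and it has $\kappa_n\asymp\log^2n$.

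**Remark 4.1.** Polson and Ročková also require $\|f_B\|_\infty<F$. Our results hold with this restriction if $F>R/(1-2^{-\alpha})$, which is the largest supremum norm in $\mathcal H$. Indeed, all our lower bounds on prior mass use networks within $1/n$ of $\mathcal H$, so the proofs apply to the restricted measure without renormalizing it. For the uniform slab, one may also condition separately for each $(N,s)$. This increases those masses and preserves the law of $(N,s)$.

## 5 Posterior Size and Sharpness for Deep Learning

Write $q_\Pi=\int\phi_{f_B}\,d\Pi(B)$ for the marginal likelihood. For any probability density $q$, any set $G$ of networks and any $t>0$, Bayes' formula and Fubini's theorem give
$$
\int\Pi(G\mid y)\,q(y)\,dy\le \mathbb P_{Y\sim q}\{q_\Pi(Y)<e^{-t}q(Y)\}+e^t\,\Pi(G).\tag{5}
$$
The standard argument takes $q=\phi_{f_0}$ and $t$ of order $n\varepsilon^2-\log\Pi(\|f_B-f_0\|_n\le\varepsilon)$ (Ghosal and van der Vaart, 2007, Lemma 1). By Lemma 5.1 below, this is at least $ck_n$ for typical $f_0$ and every $\varepsilon$. That route can therefore exclude only $s\gtrsim k_n/\lambda_s$. We use (5) with $q_Q=\int\phi_f\,dQ(f)$ instead.

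### 5.1 Approximating and Imitating a Random Function

The first lemma says that no measure fixed in advance has much mass near a typical truth. It is a version of the counting argument in Ohn (2026).

**Lemma 5.1.** *There is $c_0>0$ with the following property. Suppose that $H_n/\log n\to\infty$ and $H_n=O(k_n)$. Let $\mu_n$ be nonrandom measures on functions, of total mass at most $e^{H_n}$. Then, for almost every $f_0$ and all large $n$,*
$$
\mu_n\{f:\|f-f_0\|_n\le c_0H_n^{-\alpha/p}\}\le e^{-H_n}.
$$

*Proof.* Section 7.2.

Approximating one draw from $Q$ thus costs order $k_n$ in log prior mass. The next lemma, which is the main step of the paper, shows that imitating $Q$ as a whole can be much cheaper.

**Lemma 5.2.** *Under (2) and (4),*
$$
\mathbb P_{Y\sim q_Q}\big\{q_\Pi(Y)<e^{-C\lambda_sS_n}q_Q(Y)\big\}\le2e^{-S_n}.
$$

*Proof.* Sections 7.3–7.5.

### 5.2 The Number of Links

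**Theorem 5.1.** *Assume (2), (4) and $\lambda_s\le\kappa_n$. For almost every $f_0$, with posterior probability tending to one,*
$$
c\,\frac{n^{p/(2\alpha+p)}}{L\log n}\le s\le C\,\frac{n^{p/(2\alpha+p)}}{L\log n}
\qquad\text{and}\qquad
c\,\varepsilon_n\le\|f_B-f_0\|_n\le C\varepsilon_n,
$$
*and moreover $c\sqrt{S_n/L}\le N\le C\lambda_sS_n/\log n$.*

*Proof.* Section 7.6.

**Remark 5.1.** For the original prior and typical truths, the link bound of Polson and Ročková can be divided by $\log^{2\delta+2}n$, and by no factor of larger order. Their rate can be divided by $\log^\delta n$, and again by no more. The restriction $\alpha<p$ is not needed.

### 5.3 Sharp Minima

Networks this small can be accurate only by using the low-order digits of their weights. Let $\mathcal R_n(B)=n^{-1}\sum_i\{Y_i-f_B(x_i)\}^2$ be the training loss.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, let $\log n\le h_n\le\kappa_n$ be nonrandom. Obtain $B'$ from a posterior draw $B$ in either of the following ways.*

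*(a) Rounding. Give the links any values in $[-n,n]$ such that all but at most $S_nh_n/\kappa_n$ of them lie in a nonrandom set $\mathcal A_n$ of at most $e^{h_n}$ numbers. The choice may depend on $B$, $Y$ and $f_0$.*

*(b) Noise. Add independent $\mathcal N(0,e^{-2h_n})$ variables to the links.*

*For almost every $f_0$, with probability tending to one over the data, the draw and the noise,*
$$
\|f_{B'}-f_0\|_n\ge c\,\varepsilon_n\Big(\frac{\kappa_n}{h_n}\Big)^{\alpha/p},\qquad
\mathcal R_n(B')-\mathcal R_n(B)\ge\Big\{c\Big(\frac{\kappa_n}{h_n}\Big)^{2\alpha/p}-C\Big\}\varepsilon_n^2 .
$$

*Proof.* Section 7.7.

Under the original prior, noise of size $n^{-100}$ already multiplies the error by at least $c(\log n)^{\alpha/p}$. At depth $L\asymp n^\eta$, it multiplies the error by a power of $n$. The exemption in (a) shows that the sensitivity is not confined to a few links.

Following the idea of Hochreiter and Schmidhuber (1997), we measure flatness by the size of a box on which the loss stays low. For $\Delta>0$, let $\operatorname{rad}_\Delta(B)$ be the largest $r\le1$ such that
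$$
\mathcal R_n(B')\le\mathcal R_n(B)+\Delta\varepsilon_n^2
$$
for every $B'$ with the pattern of $B$ and $\|B'-B\|_\infty\le r$. This definition does not require $B$ to be an exact minimizer.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, suppose that $L\to\infty$ and fix $\Delta>0$. There is $c_\Delta>0$ such that, for almost every $f_0$, with posterior probability tending to one,*
$$
e^{-6L\log n}\le\operatorname{rad}_\Delta(B)\le e^{-c_\Delta L\log n}.
$$
*In contrast, for every $f_0\in\mathcal H$ there is a network $B^\flat$ of depth $L$, with links in $[-1,1]$, such that $\|f_{B^\flat}-f_0\|_\infty\le C\varepsilon_n$ and, with probability tending to one, $\operatorname{rad}_\Delta(B^\flat)\ge n^{-C}$.*

*Proof.* Section 7.7.

### 5.4 Heavier Penalties

The orders of the size and the error in Theorem 5.1 do not involve $\lambda_s$. They begin to do so at $\lambda_s\asymp\kappa_n$.

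**Theorem 5.3.** *Assume (2), (4) and $\lambda_s\ge\kappa_n$. For almost every $f_0$, with posterior probability tending to one,*
$$
s\asymp S_n\Big(\frac{\kappa_n}{\lambda_s}\Big)^{p/(2\alpha+p)},\qquad
\|f_B-f_0\|_n\asymp\varepsilon_n\Big(\frac{\lambda_s}{\kappa_n}\Big)^{\alpha/(2\alpha+p)}.
$$
*The two upper bounds hold for every $f_0\in\mathcal H$.*

*Proof.* Section 7.6.

## 6 Discussion

The posterior size of SS-DL has a simple description. The data reveal about $k_n$ bits of a typical truth, a link can hold about $L\log n$ bits, and the posterior uses the ratio of the two. Even a constant penalty fills the links to a constant fraction of their capacity. A small posterior number of links is therefore not evidence of a simple regression function, and it does not mean that the network can be stored cheaply in fixed precision.

Two questions remain open. First, for constant $\lambda_s$ our upper bound excludes a $Q$-null set. For arbitrary $f_0\in\mathcal H$, inequalities (5) and (12) give only $s\le Ck_n$, and we do not know whether exceptional truths attain this order. Second, our bounds on $N$ do not match. We also stress that the results concern the exact posterior. They do not say whether a sampling algorithm would find these networks.

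## 7 Proofs

We often drop the subscript $n$ from $k_n$ and $\kappa_n$.

### 7.1 Proof of Lemma 3.1

A neuron has at most $n$ incoming links, so the activations in layer $l$ are bounded by $n^{2l}$. The largest difference $e_l$ between the activations of the two networks satisfies
$$
e_l\le n^2e_{l-1}+n^{2l-1}\|B-B'\|_\infty .
$$
Hence the outputs differ by at most $(L+1)n^{2L+2}\|B-B'\|_\infty\le e^{5\kappa}\|B-B'\|_\infty$.

The links touch at most $s$ neurons in each hidden layer. After relabeling, they lie in an architecture of width $s$, which has fewer than $n^4$ coordinates. This gives at most $n^{4s}$ patterns, which we call *reduced*. For each of them, a grid of mesh $e^{-6\kappa}$ on the links yields a $1/n$-cover. ∎

### 7.2 Proof of Lemma 5.1

Let $j$ be the smallest integer with $(2^j/P)^p\ge3H_n$. Consider the splines $\psi_{jz}$ with $z\in P\mathbb Z^p\cap[0,2^j)^p$. There are $m\ge(2^j/P)^p$ of them, and their supports are disjoint. Each is bounded below on the cube $2^{-j}(z+[0,1/2)^p)$, so (2) gives $\|\psi_{jz}\|_n^2\ge c/m$.

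Let $u\in[-1,1]^m$ be their coefficients, and condition on all other coefficients. For fixed $f$, orthogonal projection gives a vector $v$, not depending on $u$, with
$$
\|f-f_0\|_n^2\ge cH_n^{-2\alpha/p}\,|u-v|^2/m .
$$
If $c_0$ is small, then $\|f-f_0\|_n\le c_0H_n^{-\alpha/p}$ forces $|u-v|\le\sqrt m/10$. This ball has volume at most $(\sqrt{2\pi e}/10)^m$ and $u$ has density $2^{-m}$. The event therefore has probability at most $e^{-m}\le e^{-3H_n}$.

By Fubini's theorem and Markov's inequality, the assertion fails at $n$ with $Q$-probability at most $e^{-H_n}$. The Borel–Cantelli lemma completes the proof. ∎

### 7.3 A Finite Code for the Random Series

Put
$$
\chi=\frac{\alpha}{\alpha+p},\qquad b=\lfloor\min(\chi,1/20)\log_2k\rfloor,\qquad M=2^b .
$$
Thus $M$ grows as a power of $n$, and $kM\le n^{p/(\alpha+p)}$. Choose $\eta$ so that $n^{2\eta}\le M^{\chi/2}$ for large $n$. Then $\kappa,\lambda_s\le M^{\chi/2}$. Let $J$ be any integer such that $K=2^{Jp}$ lies in $[k/M,k]$.

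Expand each coefficient as $u_{jz}=\sum_{r\ge1}2^{-r}\omega_{jzr}$ with $\omega_{jzr}=\pm1$. Under $Q$ these signs are independent and uniform. Every $z$ whose spline is nonzero somewhere on $[0,1]^p$ can be written uniquely as
$$
z=e+P\nu,\qquad e\in\{-P/4,\dots,3P/4-1\}^p,\quad \nu\in\{0,\dots,2^j-1\}^p .
$$
Call $\iota=(j,r,e)$ a *channel*. With $a_\iota=R2^{-j\alpha-r}$ and $\psi_{\iota\nu}=\psi_{j,e+P\nu}$, we have
$$
f_u=\sum_\iota a_\iota\sum_\nu\omega_{\iota\nu}\psi_{\iota\nu}.
$$
The splines within a channel have disjoint supports. Set $t_\iota=r+(\alpha+p)(j-J)$. For $t\ge0$,
$$
\sum_{\iota:\,t_\iota>t}a_\iota\le C2^{-J\alpha-\chi t},\qquad\quad
\sum_\iota2^{(jp-t_\iota^+)/2}\le CK^{1/2}.\tag{6}
$$
To check this, put $i=j-J$ and sum first over $r$ and $e$. Level $j$ contributes at most $C2^{-J\alpha}\min(2^{-\alpha i},2^{pi-t})$ to the first sum. It contributes at most $CK^{1/2}(1+|i|)2^{-p|i|/2}$ to the second if $i\le0$, and at most $CK^{1/2}2^{-\alpha i/2}$ if $i>0$. Summing over $i$ gives (6).

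Let $t_0>0$ be a constant, to be fixed in Section 7.5. A channel is *exact* if $t_\iota\le t_0$, *coded* if $t_0<t_\iota\le b/2$, and *dropped* otherwise. Exact and coded channels are *retained*. There are $O(\log^2n)$ retained channels, and each has $2^{jp}\le kM$, so (2) applies at its scale.

In a retained channel, order the signs by $\bar\nu=\sum_{i=1}^p\nu_i2^{j(i-1)}$. Split them into $D_\iota$ consecutive blocks of length $m_\iota$, padding the last block, where
$$
m_\iota=\lceil b\,2^{(t_\iota-t_0)^+}\rceil\le M,\qquad D_\iota=\lceil2^{jp}/m_\iota\rceil .
$$
By (6), the sums over retained channels satisfy
$$
\sum_\iota D_\iota^{1/2}\le C(K/\log n)^{1/2},\qquad\text{and hence}\qquad\sum_\iota D_\iota\le CK/\log n.\tag{7}
$$

Give each retained channel a *codebook* $\Gamma_\iota:\{0,\dots,M-1\}\to\{\pm1\}^{m_\iota}$. For exact channels $m_\iota=b$, and we take a bijection. For now, the other codebooks are arbitrary.

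Let $\mathcal D$ be the set of arrays $\zeta$ that assign a digit in $\{0,\dots,M-1\}$ to every block. By (7), $\log|\mathcal D|\le CK$. Define $g_\zeta\in\mathcal H$ by filling each block with the codeword of its digit and omitting the dropped channels.

### 7.4 A Network That Reads Its Own Weights

**Lemma 7.1.** *If $L_0$ is large enough, there are disjoint sets $E_\zeta$, $\zeta\in\mathcal D$, of networks with at most $CK/\kappa$ links, all in $[-1,1]$, such that*
$$
\sup_{B\in E_\zeta}\|f_B-g_\zeta\|_\infty\le\frac1n,\qquad
\Pi(E_\zeta)\ge|\mathcal D|^{-1}e^{-C\lambda_sK/\kappa}.
$$

The construction uses bit extraction with a reduced digit alphabet, as in Nagler (2026), and exchanges weight size for depth, as in Ou and Bölcskei (2024). We need in addition that very few links are finely tuned and that the whole architecture has only $O(K/\kappa)$ coordinates.

*Proof.* **Step 1: elementary maps.** Call a map *elementary* if a ReLU network computes it with $O(1)$ layers, $O(M^2)$ neurons per layer and parameters bounded by $n^{O(1)}$. Fix a constant $C$ and an integer $a=O(1)$ with $M^a>n^C$. The following maps are elementary.

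(i) The map $y\mapsto\lfloor y\rfloor$, on those $y\in[0,n^C]$ whose fractional part is at most $1-n^{-C}$. Put $\mathrm{st}(y)=n^C\{\sigma(y+n^{-C})-\sigma(y)\}$ and apply
$$
y\mapsto y-M^i\sum_{t=1}^{M-1}\mathrm{st}(y-tM^i),\qquad i=a-1,\dots,0 .
$$
Each step reduces $y$ modulo $M^i$, so the result is the fractional part. This also gives quotient and remainder of an integer by a given divisor, when both are at most $n^C$.

(ii) The map $y\mapsto\operatorname{dist}(y,\mathbb Z)$ on $[-n^C,n^C]$. Start from $|y|$ and apply $y\mapsto\operatorname{dist}(y,M^i\mathbb Z)$ for $i=a-1,\dots,0$. Each step preserves the distance to $\mathbb Z$ and has at most $2M$ linear pieces on the range of its input.

(iii) A nonnegative approximation of $\psi$ on $[0,P/2]^p$ with error at most $n^{-2}$. On $[0,1]$ we have the identity (Yarotsky, 2017)
$$
y-y^2=\sum_{i\ge0}2^{-2i-1}\operatorname{dist}(2^iy,\mathbb Z).
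$$
Computing $O(\log n)$ terms in parallel gives squares, and hence products, of bounded numbers to any fixed polynomial accuracy. The function $\psi$ is a fixed polynomial in finitely many ramps $\sigma(y_i-t)$. Finally, take the positive part.

(iv) Any $\pm1$-valued function of an integer in $[0,M^2)$, by linear interpolation.

Between modules we store each scalar $y$ in the two neurons $\sigma(\pm y)$. Composition therefore does not compound the sizes of the parameters.

**Step 2: the tables.** Let $\ell=\lfloor L/L_0\rfloor$, $w_\iota=\lceil D_\iota^{1/2}/\ell\rceil$ and $W=(K/\log n)^{1/2}/L$. By (7) and $K\ge M^{19}$,
$$
\sum_\iota w_\iota\le CW,\qquad W\ge M^8,\qquad LW^2=K/\kappa.\tag{8}
$$
Each retained channel receives *table weights* $\theta_{lvv'}$, for $0\le l<\ell$ and $0\le v,v'<w_\iota$. We require each of them to have the form
$$
\theta=\sum_{l'=0}^{\ell-1}\zeta_{l'}(M+1)^{-l'-1}+\vartheta(M+1)^{-\ell},\qquad \zeta_{l'}\in\{0,\dots,M-1\},\quad 0\le\vartheta\le\tfrac12.\tag{9}
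$$
The table holds $\ell^2w_\iota^2\ge D_\iota$ digits. We assign digit $l'$ of $\theta_{lvv'}$ to block number $\beta=((lw_\iota+v)w_\iota+v')\ell+l'$, whenever $\beta<D_\iota$.

**Step 3: decoding a channel.** Put $y=(2^jx-e)/P$ and
$$
\Psi(x)=\psi\big(P\operatorname{dist}(y_1,\mathbb Z),\dots,P\operatorname{dist}(y_p,\mathbb Z)\big)=\sum_\nu\psi_{\iota\nu}(x).
$$
Suppose first that $\Psi(x)>0$. The only nonzero term has $\nu_i=\lfloor y_i+1/2\rfloor$, and $y_i+1/2$ has fractional part in $(1/4,3/4)$. By (i), an elementary map computes $\bar\nu=\beta m_\iota+\rho$, with $0\le\rho<m_\iota$, and the address $(l,v,v',l')$ of block $\beta$.

We retrieve $\theta_{lvv'}$ in $\ell$ consecutive stages of bounded depth. Stage $\bar l$ forms the indicator neurons
$$
U_{\bar v}=\sigma\big(1-|(l-\bar l)w_\iota+v-\bar v|\big),\qquad V_{\bar v'}=\sigma\big(1-|v'-\bar v'|\big),\qquad 0\le\bar v,\bar v'<w_\iota,
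$$
followed by the neurons
$$
\sigma\Big(\sum_{\bar v}\theta_{\bar l\bar v\bar v'}U_{\bar v}+V_{\bar v'}-1\Big),\qquad 0\le\bar v'<w_\iota .
$$
The table weights lie in $[0,1]$. Hence these last neurons all vanish, except for the one with $(\bar l,\bar v')=(l,v')$, which equals $\theta_{lvv'}$. A running sum collects this value. Apart from the table weights, each stage uses $O(w_\iota)$ links.

Next we extract digits in $\ell$ further stages. Let $\theta^{(0)}=\theta_{lvv'}$, with digits $\zeta_i$, and let $\theta^{(i+1)}=(M+1)\theta^{(i)}-\zeta_i$. Backward induction from $\theta^{(\ell)}=\vartheta$ gives $0\le\theta^{(i)}\le M/(M+1)$. Thus (i) computes $\zeta_i=\lfloor(M+1)\theta^{(i)}\rfloor$ exactly. The running sum $\sum_i\sigma(\zeta_i-M|i-l'|)$ returns $\zeta_{l'}$. Applying (iv) to $\zeta_{l'}m_\iota+\rho$ gives the required sign $\omega=\Gamma_\iota(\zeta_{l'})_\rho$.

By (ii) and (iii), we also compute $\widetilde\Psi\ge0$ with $|\widetilde\Psi-\Psi|\le n^{-2}$ for all $x$. The channel returns
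$$
\sigma(\omega+\widetilde\Psi)-\sigma(\omega-\widetilde\Psi)-\widetilde\Psi,
$$
which is $\omega$ clipped to $[-\widetilde\Psi,\widetilde\Psi]$. If $\Psi(x)>0$, this is within $n^{-2}$ of $\omega\Psi(x)$. If $\Psi(x)=0$, it is within $n^{-2}$ of zero, whatever value the decoder has produced.

Run the retained channels in parallel and sum their outputs with weights $a_\iota$. The result $\tilde g$ satisfies $\|\tilde g-g_\zeta\|_\infty\le Cn^{-2}$. We store $\sigma(\pm\tilde g)$ in layer $L_1\le C\ell$, where $C$ does not depend on $L_0$.

**Step 4: bounded weights.** Call the nonzero parameters outside the tables *control links*. They do not depend on $\zeta$, and they are bounded by $A=n^C$, with $C$ again independent of $L_0$.

Divide the incoming parameters of each neuron $U_{\bar v}$ by $A$ and multiply the table weights by $A$. This leaves $\tilde g$ unchanged. Then, in every layer $l\le L_1$, divide the weights by $A$ and the shifts by $A^l$. All parameters now lie in $[-1,1]$, and the table weights are again those in (9). By homogeneity, layer $L_1$ holds $A^{-L_1}\sigma(\pm\tilde g)$.

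In each remaining hidden layer, keep $M$ copies of each of these two numbers. After the first copying step there are $L-L_1$ linear maps, including the output map. Each can multiply by any factor in $(0,M]$ using weights in $[-1,1]$. Choose $L_0$ so large that $M^{L-L_1}\ge A^{L_1}$. We can then restore the scale and output $\tilde g$.

By (8), the network has width at most $C(W+M^2\log^2n)\le CW$. The number of control links is at most $CL(W+M^4\log^2n)\le CLW$.

**Step 5: prior mass.** Embed the network in an architecture with $N\asymp W$, so that $T\le CK/\kappa$. This width and this pattern have prior probability at least
$$
\pi(N)\,\frac{e^{-\lambda_sT}}{T+1}\,2^{-T}\ge e^{-C\lambda_sK/\kappa}.
$$
Define $E_\zeta$ by two further requirements.

First, every control link lies in $[-1,1]$ and within $e^{-7\kappa}$ of its prescribed value. By Lemma 3.1, this changes the function by at most $n^{-2}$. Since $\kappa\le W$, it has probability at least $e^{-CLW\kappa}\ge e^{-CK/\kappa}$.

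Second, the table weights have the form (9), and the digits assigned to blocks agree with $\zeta$. Each string of $\ell$ digits corresponds to an interval of length $\frac12(M+1)^{-\ell}\ge M^{-\ell}/(2e)$, and these intervals are disjoint. Summing over the unassigned digits gives probability at least $c^T|\mathcal D|^{-1}$.

Multiplying the three bounds proves the lemma. ∎

### 7.5 Proof of Lemma 5.2

We choose the remaining codebooks by the following form of soft covering.

**Lemma 7.2.** *Let $m\tau^2\le(\log M)/9$ and $Z\sim\mathcal N(0,I_m)$. Let $q$ be the density of $\tau\omega+Z$, where $\omega$ is uniform on $\{\pm1\}^m$. There is a list of $M$ sign vectors such that, if $\tilde q$ is the corresponding density with $\omega$ uniform on the list, then $\int q^2/\tilde q\le1+7M^{-1/2}$.*

*Proof.* Put $v=m\tau^2$ and $\Lambda_\omega=\exp(\tau\langle\omega,Z\rangle-v/2)$, so that $\mathbb E\Lambda_\omega^a=e^{a(a-1)v/2}$. Let $\bar\Lambda$ be the average of $\Lambda_\omega$ over all sign vectors, and $\tilde\Lambda$ its average over the list. Then
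$$
\int\frac{q^2}{\tilde q}-1=\mathbb E\frac{(\bar\Lambda-\tilde\Lambda)^2}{\tilde\Lambda}\le\big\{\mathbb E(\bar\Lambda-\tilde\Lambda)^4\big\}^{1/2}\big\{\mathbb E\tilde\Lambda^{-2}\big\}^{1/2}.
$$
Convexity gives $\mathbb E\tilde\Lambda^{-2}\le e^{3v}$ for every list.

Now draw the entries of the list independently and uniformly. The mean of $M$ independent copies of a centered variable $X$ has fourth moment at most $3\mathbb EX^4/M^2$. Applying this conditionally on $Z$ shows that some list has $\mathbb E(\bar\Lambda-\tilde\Lambda)^4\le48e^{6v}/M^2$. For this list, the display is at most $7e^{9v/2}/M\le7M^{-1/2}$. ∎

Take the largest $J$ with $2^{Jp}\le k$, so that $n\asymp2^{J(2\alpha+p)}$. By (6), $\bar a=\sum_{t_\iota>0}a_\iota\le C2^{-J\alpha}$.

For a coded channel, let $\Phi_\iota$ be the matrix with columns $(a_\iota\psi_{\iota\nu}(x_i))_{i\le n}$, padded with zeros to $D_\iota m_\iota$ columns. The columns are orthogonal, so (2) gives $\|\Phi_\iota\|_{\rm op}^2\le Ca_\iota^2n2^{-jp}$. Since $\bar a\,a_\iota n2^{-jp}\le C2^{-t_\iota}$, there is a constant $C_0$, independent of $t_0$, such that
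$$
\|\Phi_\iota\|_{\rm op}^2\le\tau_\iota^2\,\frac{a_\iota}{2\bar a},\qquad\text{where }\tau_\iota^2=C_02^{-t_\iota}.
$$
It follows that $\Sigma=\frac12I_n-\sum_{\rm coded}\tau_\iota^{-2}\Phi_\iota\Phi_\iota^\top$ is positive semidefinite. Fix $t_0$ so large that
$$
m_\iota\tau_\iota^2\le2C_02^{-t_0}b\le(\log M)/9,
$$
and take $\Gamma_\iota$ from Lemma 7.2.

Let $g^{\rm ex}$ and $g^{\rm dr}$ be the contributions of the exact and the dropped channels, evaluated on the design. A vector with density $q_Q$ can be generated as
$$
g^{\rm ex}+\sum_{\rm coded}\tau_\iota^{-1}\Phi_\iota\,(\tau_\iota\omega_\iota+Z_\iota)+\big(g^{\rm dr}+Z'/\sqrt2\big)+Z''.\tag{10}
$$
Here $Z_\iota$ and $Z'$ are standard Gaussian, $Z''\sim\mathcal N(0,\Sigma)$, and all ingredients are independent.

Replace each block of each $\omega_\iota$ in (10) by an independent uniform codeword, and replace $g^{\rm dr}$ by zero. The resulting density is
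$$
\tilde q=|\mathcal D|^{-1}\sum_{\zeta\in\mathcal D}\phi_{g_\zeta}.
$$
The quantity $\int q^2/\tilde q$ is multiplicative over independent components and does not increase when the same map is applied to both laws. Each block of $\tau_\iota\omega_\iota+Z_\iota$ contributes a factor of at most $1+7M^{-1/2}$. By convexity and the Gaussian shift formula, $g^{\rm dr}+Z'/\sqrt2$ contributes at most $\exp(2\sup|g^{\rm dr}|^2)$. By (6), $|g^{\rm dr}|^2\le CkM^{-\chi}$. Therefore
$$
\log\int q_Q^2/\tilde q\le Ck\,(M^{-1/2}+M^{-\chi})\le CS_n.\tag{11}
$$
By Markov's inequality, $\tilde q(Y)\ge e^{-(C+1)S_n}q_Q(Y)$ except with probability $e^{-S_n}$.

Finally, $\sum_i|\xi_i|\le3n$ except with probability $e^{-n}$. On this event $\sum_i|Y_i-g_\zeta(x_i)|\le Cn$ for all $\zeta$, so $\phi_{f_B}(Y)\ge e^{-C}\phi_{g_\zeta}(Y)$ for all $B\in E_\zeta$. Summing over the disjoint sets of Lemma 7.1 gives $q_\Pi(Y)\ge e^{-C\lambda_sS_n}\tilde q(Y)$. ∎

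### 7.6 Proof of Theorems 5.1 and 5.3

Put $K_n=k\min(1,\kappa/\lambda_s)^{p/(2\alpha+p)}$ and $\bar\varepsilon_n=K_n^{-\alpha/p}$, so that $n\bar\varepsilon_n^2=K_n\max(1,\lambda_s/\kappa)$. Both theorems assert that $s\asymp K_n/\kappa$ and $\|f_B-f_0\|_n\asymp\bar\varepsilon_n$.

**The marginal likelihood at a fixed truth.** Apply Lemma 7.1 with the largest $J$ such that $2^{Jp}\le K_n$. Given $f_0\in\mathcal H$, choose $\zeta$ to reproduce its signs in the exact channels. By (6), every $B\in E_\zeta$ satisfies $\|f_B-f_0\|_\infty\le C\bar\varepsilon_n$. Also $\Pi(E_\zeta)\ge e^{-Cn\bar\varepsilon_n^2}$.

Let $\bar f$ be the prior mean of $f_B$ given $E_\zeta$. Jensen's inequality gives
$$
\log\frac{q_\Pi(Y)}{\phi_{f_0}(Y)}\ge\sum_i\xi_i(\bar f-f_0)(x_i)-Cn\bar\varepsilon_n^2 .
$$
The sum is centered, with variance at most $Cn\bar\varepsilon_n^2$. Hence, with probability tending to one,
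$$
q_\Pi(Y)\ge e^{-Cn\bar\varepsilon_n^2}\phi_{f_0}(Y).\tag{12}
$$

**Upper bound on the size.** Let $\bar s=\lceil C_1K_n/\kappa\rceil$ and
$$
G=\{s>\bar s\}\cup\{N>\lambda_s\bar s/\log n\}\cup\{\|B\|_\infty>n/2\}.
$$
We have $n^c\le\lambda_s\bar s=o(n)$. The geometric tail of $s$, the Poisson tail of $N$ and the exponential tail of the slab give $\Pi(G)\le Ce^{-c\lambda_s\bar s}$, with $c$ independent of $C_1$.

If $\lambda_s\le\kappa$, apply (5) with $q=q_Q$. For large $C_1$, Lemma 5.2 gives
$$
\int\mathbb E_{f_0}\Pi(G\mid Y)\,dQ(f_0)\le3e^{-S_n}.
$$
This is summable in $n$, so $\mathbb E_{f_0}\Pi(G\mid Y)\to0$ for almost every $f_0$.

If $\lambda_s\ge\kappa$, then $\lambda_s\bar s\ge C_1n\bar\varepsilon_n^2$. In this case (5) with $q=\phi_{f_0}$, together with (12), gives the same limit for every $f_0\in\mathcal H$.

**Upper bound on the error.** For fixed $g\in\mathbb R^n$, the Chernoff bound gives $\mathbb P(|\langle\xi,g\rangle|>|g|^2/8+4t)\le2e^{-t}$. Take a union bound over a $1/n$-cover of $\mathcal F_{\bar s}$, and control the remainder by $\sum_i|\xi_i|\le3n$. With probability tending to one,
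$$
\Big|\sum_i\xi_i(f-f_0)(x_i)\Big|\le\frac n4\|f-f_0\|_n^2+CK_n\qquad\text{for all }f\in\mathcal F_{\bar s}.\tag{13}
$$
On this event, $\phi_f(Y)/\phi_{f_0}(Y)\le\exp(-n\|f-f_0\|_n^2/4+CK_n)$ on $\mathcal F_{\bar s}$. By (12),
$$
\Pi\big(G^c\cap\{\|f_B-f_0\|_n>C_2\bar\varepsilon_n\}\mid Y\big)\le\exp\{(C-C_2^2/4)\,n\bar\varepsilon_n^2\},
$$
which tends to zero for large $C_2$.

**Lower bounds.** Let $s'\asymp K_n/\kappa$ be nonrandom. Apply Lemma 5.1 to the counting measure on a $1/n$-cover of $\mathcal F_{s'}$, with $H_n=Cs'\kappa$. A set of counting measure less than one is empty. Hence, for almost every $f_0$ and all large $n$,
$$
\inf_{f\in\mathcal F_{s'}}\|f-f_0\|_n\ge c\,(s'\kappa)^{-\alpha/p},
$$
where $c$ does not depend on $s'$.

Taking $s'=\bar s$ gives the lower bound on the error. Taking $s'=\lfloor c_1K_n/\kappa\rfloor$, with $c\,c_1^{-\alpha/p}>C_2$, shows that no network in $G^c$ with at most $s'$ links has error at most $C_2\bar\varepsilon_n$. This gives the lower bound on $s$. The lower bound on $N$ follows from $s\le T\le CLN^2$. ∎

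### 7.7 Proof of Theorem 5.2 and Corollary 5.1

Here $K_n=k$. By Section 7.6, we may assume that $B\notin G$, that $\|f_B-f_0\|_n\le C_2\varepsilon_n$, and that (13) holds. Let $H_n=C_3S_nh_n$, with $C_3$ large. Then $H_n=O(k)$ and $H_n^{-\alpha/p}\asymp\varepsilon_n(\kappa/h_n)^{\alpha/p}$.

In case (a), specify the reduced pattern, the set of exempt links, the values of the other links in $\mathcal A_n$, and the exempt values to accuracy $e^{-6\kappa}$. By Lemma 3.1, this gives a nonrandom $1/n$-cover of all possible $f_{B'}$. Its log cardinality is at most
$$
\bar s\,(4\log n+\log2+h_n)+C\kappa\cdot S_nh_n/\kappa\le H_n .
$$
Lemma 5.1, applied to the counting measure, gives the error bound.

In case (b), $\|B'\|_\infty\le n$ with probability tending to one. Given $B$, the links of $B'$ have joint density at most $e^{\bar sh_n}$. For each reduced pattern with at most $\bar s$ links, take Lebesgue measure on link values in $[-n,n]$ and push it forward to functions. Let $\mu_n$ be $e^{\bar sh_n}$ times the sum of these measures. Its mass is at most $e^{\bar sh_n}n^{4\bar s}(2n)^{\bar s}\le e^{H_n}$. For every $B\notin G$, it dominates the conditional law of $f_{B'}$ restricted to $\{\|B'\|_\infty\le n\}$. Lemma 5.1 again gives the error bound.

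In both cases $f_B,f_{B'}\in\mathcal F_{\bar s}$, so (13) yields
$$
\mathcal R_n(B')-\mathcal R_n(B)\ge\tfrac12\|f_{B'}-f_0\|_n^2-\tfrac32\|f_B-f_0\|_n^2-C\varepsilon_n^2 .
$$
This proves Theorem 5.2.

For the corollary, take $h_n=2c_\Delta\kappa$ and $\mathcal A_n=e^{-c_\Delta\kappa}\mathbb Z\cap[-n,n]$. Since $L\to\infty$, eventually $h_n\ge\log n$ and $|\mathcal A_n|\le e^{h_n}$. If $c_\Delta$ is small, Theorem 5.2 shows that rounding to $\mathcal A_n$ raises the loss by more than $\Delta\varepsilon_n^2$. This is the upper bound on the radius.

Conversely, a perturbation of size $e^{-6\kappa}$ changes $f_B$ by at most $1/n$. It therefore changes the loss by $O_P(1/n)=o_P(\varepsilon_n^2)$, which gives the lower bound.

To construct $B^\flat$, use the approximating network from the start of Section 7.6, built at the constant depth $L_0$. Call its output $f$. Append $L-L_0$ layers of two neurons each, the first computing $\sigma(\pm f)$ and the others copying these values with unit weights. Suppose that all links are perturbed by at most $r\le1/L$. By Lemma 3.1 at depth $L_0$, the first appended layer changes by at most $n^{5L_0}r$. The subsequent links multiply its two values by $1+O(Lr)$. For $r=n^{-5L_0-2}$ the output changes by at most $1/n$, and so $\operatorname{rad}_\Delta(B^\flat)\ge r$ with probability tending to one. ∎
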